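\documentclass[a4paper,12pt]{amsart}
\usepackage{amssymb, amsmath, amsthm}
\usepackage{enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\Nor}{Nor}
\DeclareMathOperator{\Tan}{Tan}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Exact rate and constant of APM]{Convergence rate and exact constant of alternating projection method for arbitrary convex sets in almost every contact position}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Ochiai, Sekiguchi and Waki proved that the alternating projection method (APM) for an affine subspace touching the second-order cone converges linearly or at the exact rate $\Theta(k^{-1/2})$. We show that the exponent $1/2$ is universal, and we identify the constant. Take finitely many closed convex sets in $\R^n$, with no smoothness or algebraic structure. For almost every position in which they touch, and for every sequence $u_k\to u_*$ of relaxed cyclic projections, the limit of $\sqrt{k}\,\|u_k-u_*\|$ exists. It is zero or a relative radius of curvature at the contact. Every radius occurs, and the largest is the typical one. If the sets are semialgebraic or have $C^{1,1}$ boundaries, the value zero means linear convergence. For the second-order cone no position has to be excluded, and we determine the limit for all initial points outside a null set.
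\end{abstract}
\maketitle

\section{Introduction and summary}

The alternating projection method (APM) looks for a common point of closed convex sets in $\R^n$ by projecting onto them in turn. If the sets meet, the iterates $u_k$ converge to a common point $u_*$, and they do so linearly when the intersection is transversal \cite{BB96}. If the sets only touch, the method can be very slow. Logarithmic rates occur already for a line and a planar convex set \cite[Section 5]{BT26}.

Upper bounds for touching sets are obtained from error bounds. This was done in \cite{BLY14} for sets defined by convex polynomials, and in \cite{LL24,LLK} for error bounds that need not be H\"olderian. For an affine subspace and the positive semidefinite cone, \cite{DLW17} gives the bound $O(k^{-1/(2^{d+1}-2)})$, where $d$ is the singularity degree.

Two-sided estimates have been derived from explicit recursions. They are given in \cite{BDNP16} for a line and a planar epigraph, in \cite{OSW21} for a line and certain semialgebraic sets, and in \cite{OSWpsd} for certain sections of the $3\times3$ positive semidefinite cone. The work closest to ours is that of Ochiai, Sekiguchi and Waki \cite{OSW}. Let an affine subspace $H$ meet the second-order cone $\K$ but not its interior. Their Theorem 3.1 states that the rate is linear if $H\cap\K=\{0\}$, and $\Theta(k^{-1/2})$ if $H\cap\K$ is a nonzero point. If $H\cap\K$ is a half-line, the sequence reaches $0$ in one step or has the rate $\Theta(k^{-1/2})$. In the second case with $\dim H\ge2$, their Theorem 3.2 places the lower and upper limits of $\sqrt k\,\|u_k-u_*\|$ in an explicit interval. It does not decide whether the limit exists.

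\subsection*{Purpose and contributions}
We extend the theorem of \cite{OSW} from one cone to arbitrary closed convex sets, and we replace $\Theta$ by a limit. Any number of sets and any relaxation parameters in $(0,2)$ are allowed. To a contact point we attach finitely many \emph{radii} $\rho_1>\dots>\rho_J>0$, computed from the derivatives of the projections. For the unrelaxed method with a smooth convex body and a tangent hyperplane, they are the finite principal radii of curvature. Theorems~\ref{thm:main}, \ref{thm:ae} and \ref{thm:soc} give the following.

\begin{enumerate}[label=(\roman*)]
\item For arbitrary closed convex sets in almost every contact position, every sequence of the APM satisfies
\[
\lim_{k\to\infty}\sqrt k\,\|u_k-u_*\|\in\{0,\rho_1,\dots,\rho_J\}.
\]
In particular, the rate is never slower than $k^{-1/2}$. Each radius is attained, and $\rho_1$ is attained on an open set of initial points that has density one at $u_*$. The radii do not depend on the order of the projections.

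\item If each set is semialgebraic or has a $C^{1,1}$ boundary, then in almost every contact position every sequence converges linearly or at the exact rate $\Theta(k^{-1/2})$. This is the dichotomy of \cite{OSW}. It applies, for example, to products of second-order cones and to the positive semidefinite cone.

\item For the second-order cone we treat every touching $H$. When $H\cap\K$ is a nonzero point, the limit exists and is an endpoint of the interval found in \cite{OSW}. It is the upper endpoint for almost every initial point, but the lower endpoint also occurs.
\end{enumerate}

The difficulty in (i) is that a general convex set has a second-order expansion only at almost every point, and not uniformly on any neighborhood. Some curvatures may also be infinite. Hence there is no recursion to expand. We prove instead that the rescaled iterates converge to the gradient flow of the square of a quadratic form, using weak limits of the individual projection steps.

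Several tools are borrowed. Lemma~\ref{lem:curv} is a form of the known relation between derivatives of proximal maps and second-order epi-derivatives \cite[Chapter 13]{RW}, and the curvatures in it are the generalized principal curvatures of \cite{Za86}. Inequality \eqref{eq:sweep} is a relative of the five-point property of \cite{CT84}. Recognizing a gradient flow by a variational inequality is standard \cite{AGS}. Our random contacts are modeled on those of integral geometry \cite{SW}. The last scalar step uses Ces\`aro means, as in \cite{BDNP16,OSW}.

\subsection*{Future work}
When the limit is zero and condition \ref{A4} below fails, we obtain only $o(k^{-1/2})$. We do not know which rates can then occur on a set of positions of positive measure. Degenerate contacts, such as the examples of singularity degree two in \cite[Section 4]{OSW}, are not treated here.

\subsection*{Organization}
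Section~\ref{sec:pre} defines the radii and the contact positions and states the lemmas. Section~\ref{sec:main} contains the main theorems. Section~\ref{sec:ex} applies them to second-order cones and examines the assumptions. The longer proofs are in Appendices~\ref{app:lem}--\ref{app:soc}.

\section{Preliminary}\label{sec:pre}

\subsection{Notation and symbols}
Throughout, $m,n\ge2$. For a closed convex set $C\subset\R^n$, we write $P_C$ for the projection, and $\Tan_C(u)$ and $\Nor_C(u)$ for the tangent and normal cones at $u\in C$. Recall that $P_C^{-1}(u)=u+\Nor_C(u)$.

Let $C_1,\dots,C_m$ be closed convex sets with $S=\bigcap_iC_i\ne\emptyset$, and fix $\omega_1,\dots,\omega_m\in(0,2)$. We put
\[
T_i=(1-\omega_i)I+\omega_iP_{C_i},\qquad T=T_m\circ\dots\circ T_1,\qquad c_i=\frac{2-\omega_i}{\omega_i}.
\]
By the APM we mean the iteration $u_{k+1}=Tu_k$. The classical method has $\omega_i=c_i=1$. The maps $T_i$ are nonexpansive, $\|u_k-z\|$ is nonincreasing for each $z\in S$, and $u_k$ converges to a point of $S$ \cite{BB96}. Finite termination counts as linear convergence.

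\subsection{Curvature of a closed convex set}
Let $u\in C$ and $\nu\in\Nor_C(u)$, and suppose that $P_C$ is Fr\'echet differentiable at the point $u+\nu$, with derivative $M$. Since $P_C$ is the $1$-Lipschitz gradient of a convex function, $M$ is symmetric and $0\preceq M\preceq I$. We define
\[
V_C=\operatorname{range}M,\qquad q_C(v)=\ip{v}{M^{-1}v}-\|v\|^2\ge0\quad(v\in V_C),
\]
where the inverse is taken on $V_C$. The next lemma shows that $V_C$ consists of the directions of finite curvature, and that $q_C$ is the second fundamental form in the direction $\nu$. It is proved in Appendix~\ref{app:lem}.

\begin{lemma}\label{lem:curv}
In this situation, the following hold.
\begin{enumerate}[label=(P\arabic*)]
\item\label{P1} For $v\in V_C$ there is $a(v)\in C$ such that, as $v\to0$,
\[
a(v)=u+v+o(\|v\|),\qquad \ip{\nu}{u-a(v)}=\tfrac12q_C(v)+o(\|v\|^2).
\]
In particular, $\Nor_C(u)\subset V_C^\perp$.
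\item\label{P2} Let $r_j>0$, $r_j\to0$, $a_j\in C$ and $(a_j-u)/r_j\to v$. Then $\liminf_j\ip{\nu}{u-a_j}/r_j^2$ is at least $\frac12q_C(v)$ if $v\in V_C$, and is $+\infty$ otherwise.
\end{enumerate}
\end{lemma}

\subsection{Contact of convex sets and the radii}
We say that the sets \emph{touch} at $u_*\in S$ if there are $\nu_i\in\Nor_{C_i}(u_*)$, not all zero, with $\sum_i\nu_i=0$. If each $P_{C_i}$ is differentiable at $u_*+\nu_i$, let $V_i$ and $q_i$ be the corresponding subspace and form. We then put
\[
V=\bigcap_iV_i,\qquad q(v)=\sum_iq_i(v)=\ip{v}{Qv}\quad(v\in V),\qquad V_0=\ker Q,
\]
where $Q:V\to V$ is symmetric and positive semidefinite.

\begin{assumption}\label{ass}
The sets touch at $u_*$, with normals $\nu=(\nu_1,\dots,\nu_m)$ such that:
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} each $P_{C_i}$ is differentiable at $u_*+\nu_i$;
\item\label{A2} either $V=\{0\}$, or every solution of $\sum_iw_i=0$ with $w_i\in V_i^\perp$ is a multiple of $\nu$;
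\item\label{A3} $V_0\subset\Tan_S(u_*)$.
\end{enumerate}
\end{assumption}

The following strict complementarity condition is not part of Assumption~\ref{ass}. It is used only to prove linear convergence.
\begin{enumerate}[label=(A\arabic*),start=4]
\item\label{A4} Each $\nu_i$ is an interior point of $\Nor_{C_i}(u_*)$ relative to $V_i^\perp$.
\end{enumerate}

Let $\kappa_1<\dots<\kappa_J$ be the distinct positive eigenvalues of $Q$, with eigenspaces $U_1,\dots,U_J$. We allow $J=0$. The \emph{radii} of the contact are
\begin{equation}\label{eq:radii}
\rho_l=\frac{\sigma}{\kappa_l}\quad(l=1,\dots,J),\qquad\text{where }\ \sigma=\Big(\frac12\sum_ic_i\|\nu_i\|^2\Big)^{1/2}.
\end{equation}

\begin{remark}\label{rem:single}
If $V_0=\{0\}$, then \ref{A3} is trivial and $S=\{u_*\}$. Indeed, let $u_*+v\in S$. The numbers $\ip{\nu_i}{v}\le0$ have sum zero, so they all vanish. Applying \ref{P2} to $u_*+rv$ gives $v\in V$ and $q(v)=0$.
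\end{remark}

Next we define ``almost every contact position''. Let $A_1,\dots,A_m$ be nonempty closed convex sets, and let $\mathcal G$ be the isometry group of $\R^n$ with its Haar measure. We call $g\in\mathcal G^m$ \emph{admissible} if $\sum_i\dist(x,g_iA_i)^2$ attains a positive minimum over $x$. If one of the sets is compact, this just means $\bigcap_ig_iA_i=\emptyset$. For a minimizer $x$, put
\[
\nu_i=x-P_{g_iA_i}(x),\qquad C_i=g_iA_i+\nu_i .
\]
Then $\nu$ is the unique shortest tuple of translations that makes the sets meet. We call $(C_1,\dots,C_m)$ the \emph{contact position} of $g$. These sets touch at $x$ with normals $\nu$. Conversely, every touching family of congruent copies of the $A_i$ is a contact position, as one sees by translating its members by $-\nu_i$. A statement holds in \emph{almost every contact position} if it holds for all admissible $g$ outside a null set. By invariance, one of the sets may be kept fixed.

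\begin{proposition}\label{prop:ae}
For arbitrary nonempty closed convex sets $A_1,\dots,A_m$, almost every contact position satisfies Assumption~\ref{ass} with $V_0=\{0\}$. If each $A_i$ is semialgebraic or is bounded by a $C^{1,1}$ hypersurface, almost every contact position also satisfies \ref{A4}.
\end{proposition}

The proof occupies Appendix~\ref{app:ae}.

\subsection{Lemmas for the exact constant}\label{sec:lemmas}
For $x\in\R^n$, let $x^0=x$ and $x^i=T_ix^{i-1}$. We record the projections and the steps of one iteration:
\[
p_i(x)=P_{C_i}(x^{i-1}),\qquad w_i(x)=x^{i-1}-x^i\in\Nor_{C_i}(p_i(x)).
\]
Writing $w=(w_1,\dots,w_m)=w(x)$, we have
\begin{equation}\label{eq:p}
p_i(x)=x-(w_1+\dots+w_{i-1})-w_i/\omega_i .
\end{equation}
We define
\[
E(w)=\frac12\sum_ic_i\|w_i\|^2,\qquad G(z)=2\sum_i\frac{\dist(z,C_i)^2}{c_i}.
\]

\begin{lemma}\label{lem:sweep}
For all $x,z\in\R^n$,
\begin{equation}\label{eq:sweep}
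\|Tx-z\|^2\le\|x-z\|^2-E(w(x))+G(z).
\end{equation}
Moreover, there is $c>0$ such that $E(w(x))\ge cG(x)$ for all $x$.
\end{lemma}

In the next two lemmas, Assumption~\ref{ass} holds with $u_*=0$. We put $F(v)=q(v)^2/(8\sigma^2)$ for $v\in V$. Let $\Phi_t$ be the flow on $V$ of
\[
X'=-\nabla F(X)=-\frac{q(X)}{2\sigma^2}\,QX .
\]
It is a time change of a linear flow:
\begin{equation}\label{eq:flow}
\Phi_t(v)=e^{-\tau(t)Q}v,\qquad \tau'=\frac{q(e^{-\tau Q}v)}{2\sigma^2},\quad\tau(0)=0 .
\end{equation}
For a unit vector $v\in U_l$, direct integration gives
\begin{equation}\label{eq:eig}
\|\Phi_t(v)\|^{-2}=1+t/\rho_l^2 .
\end{equation}

\begin{lemma}\label{lem:test}
For each $v\in V$ there are points $z(r)=rv+o(r)$ such that $G(z(r))\le2r^4F(v)+o(r^4)$ as $r\downarrow0$.
\end{lemma}

\begin{lemma}\label{lem:scale}
Let $x_j\ne0$, $r_j=\|x_j\|\to0$ and $x_j/r_j\to\xi$. Then
\[
r_j^{-1}\,T^{\lfloor t/r_j^2\rfloor}x_j\longrightarrow\Phi_t(P_V\xi)
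\]
uniformly for $t$ in compact subsets of $(0,\infty)$. If $\xi\in V$, the convergence is uniform on compact subsets of $[0,\infty)$.
\end{lemma}

Lemmas~\ref{lem:sweep} and \ref{lem:test} are proved in Appendix~\ref{app:lem}, and Lemma~\ref{lem:scale} in Appendix~\ref{app:scale}.

\section{Alternating projection method and the exact constant}\label{sec:main}

If $u_k\neq u_*$ for all $k$, we call the accumulation points of $(u_k-u_*)/\|u_k-u_*\|$ the \emph{limit directions} of the sequence. Our main results are the next two theorems.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold at $u_*$. For every sequence $\{u_k\}$ of the APM that converges to $u_*$, the limit
\[
\rho=\lim_{k\to\infty}\sqrt k\,\|u_k-u_*\|
\]
exists and belongs to $\{0,\rho_1,\dots,\rho_J\}$. Furthermore:
\begin{enumerate}[label=(\arabic*)]
\item\label{M1} If $\rho=\rho_l$, all limit directions lie in $U_l$.
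\item\label{M2} If $\rho=0$, the sequence terminates or all limit directions are orthogonal to $V$. If \ref{A4} also holds, the convergence is linear.
\item\label{M3} If $V_0=\{0\}$ and $J\ge1$, each $\rho_l$ is attained from some initial point in $u_*+V$. The initial points that give $\rho_1$ form an open set of Lebesgue density one at $u_*$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:ae}
Let $A_1,\dots,A_m\subset\R^n$ be arbitrary nonempty closed convex sets. In almost every contact position, they have a single common point $u_*$, and the following hold for every order of the sets and all $\omega_i\in(0,2)$.
\begin{enumerate}[label=(\arabic*)]
\item The limit of $\sqrt k\,\|u_k-u_*\|$ exists for every initial point. The set of its values is exactly $\{0,\rho_1,\dots,\rho_J\}$.
\item If each $A_i$ is semialgebraic or is bounded by a $C^{1,1}$ hypersurface, every sequence converges linearly or at the exact rate $\Theta(k^{-1/2})$.
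\end{enumerate}
\end{theorem}

Conditions \ref{A1}--\ref{A4} involve neither the order nor the $\omega_i$. Hence Theorem~\ref{thm:ae} follows from Theorem~\ref{thm:main}, Proposition~\ref{prop:ae} and Remark~\ref{rem:single}. The value $0$ is attained by $u_0=u_*$.

We now prove Theorem~\ref{thm:main}, with $u_*=0$. Let $\Omega=\{x:T^kx\to0\}$. For $x\in\Omega$ and $z\in S$ we have $\|z\|\le\|x-z\|$, that is, $2\ip xz\le\|x\|^2$. Hence any limit $\xi$ of $x/\|x\|$, as $x\to0$ in $\Omega$, satisfies $\ip\xi z\le0$ on $S$. Since $V_0$ is a subspace, \ref{A3} gives
\begin{equation}\label{eq:V0}
\xi\perp V_0 .
\end{equation}
Let $\Pi_l$ be the projection onto $U_1\oplus\dots\oplus U_l$, with $\Pi_0=0$, and put $\theta_l(x)=\|\Pi_lx\|/\|x\|$.

\begin{lemma}\label{lem:trap}
For $1\le l\le J$ and $0<\eta\le1/2$, there are $r_0,t_1>0$ with the following property. If $x\in\Omega$, $0<\|x\|<r_0$ and $\theta_l(x)\ge\eta$, then no $T^kx$ is zero and
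\[
\theta_l(T^kx)\ge1-\eta\qquad(k\ge t_1/\|x\|^2).
\]
If $\theta_l(x)=1$, this inequality holds for all $k\ge0$.
\end{lemma}

\begin{proof}
Let $\Xi$ be the compact set of unit vectors $\xi\perp V_0$ with $\|\Pi_l\xi\|\ge\eta$. For $\xi\in\Xi$, the curve $X(t)=\Phi_t(P_V\xi)$ never vanishes. In \eqref{eq:flow} we have $\tau'\ge\kappa_1\eta^2e^{-2\kappa_l\tau}/(2\sigma^2)$, so $\tau(t)\to\infty$ uniformly on $\Xi$. The ratio $\|X-\Pi_lX\|/\|\Pi_lX\|$ is at most $e^{-(\kappa_{l+1}-\kappa_l)\tau}/\eta$ if $l<J$, and is zero if $l=J$. Thus there is $t_1>0$ such that $\theta_l(X(t))\ge1-\eta/2$ for all $t\ge t_1$ and $\xi\in\Xi$. Put
\[
\delta=\tfrac12\min_{\xi\in\Xi}\|\Phi_{t_1}(P_V\xi)\|>0,\qquad t_2=t_1(1+\delta^{-2}).
\]

For $x$ as in the statement, let $r=\|x\|$ and $k_1=\lfloor t_1/r^2\rfloor$. If $r_0$ is small, then $k_1\ge1$, $\|T^{k_1}x\|\ge\delta r$, and
\[
T^kx\ne0,\quad\theta_l(T^kx)\ge1-\eta\qquad(k_1\le k\le t_2/r^2).
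\]
Otherwise we could take counterexamples $x_j\to0$ whose directions converge. The limit lies in $\Xi$ by \eqref{eq:V0}, and Lemma~\ref{lem:scale} on $[t_1,t_2]$ gives a contradiction.

The point $T^{k_1}x$ satisfies the hypotheses again. Its range of indices begins no later than $k_1+t_1/(\delta r)^2\le t_2/r^2$. By induction, these ranges cover all $k\ge k_1$.

If $\theta_l(x)=1$, then $x\in V$ and the flow stays in the range of $\Pi_l$. The last sentence of Lemma~\ref{lem:scale} then covers $0\le k\le k_1$, after decreasing $r_0$.
\end{proof}

If the sequence terminates, then $\rho=0$ and there is nothing to prove. So let $r_k=\|u_k\|>0$ for all $k$.

\subsection{Case 1: some limit direction is not orthogonal to $V$}
By \eqref{eq:V0}, there is a smallest $l$ with $\limsup_k\theta_l(u_k)>0$. Lemma~\ref{lem:trap} applies for every small $\eta$, so $\theta_l(u_k)\to1$. Since $\theta_{l-1}(u_k)\to0$, all limit directions lie in $U_l$.

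Fix $\epsilon>0$. Starting from a large $k_0$, define $k_{j+1}=k_j+\lfloor\epsilon/r_{k_j}^2\rfloor$. Lemma~\ref{lem:scale} and \eqref{eq:eig} give $r_{k_j}^2/r_{k_{j+1}}^2\to1+\epsilon/\rho_l^2$. Therefore
\begin{equation}\label{eq:stolz}
\frac{r_{k_{j+1}}^{-2}-r_{k_j}^{-2}}{k_{j+1}-k_j}\longrightarrow\frac1{\rho_l^2},
\end{equation}
and the Stolz--Ces\`aro theorem yields $k_jr_{k_j}^2\to\rho_l^2$. Since $r_k$ is nonincreasing, for $k_j\le k\le k_{j+1}$ we have
\begin{equation}\label{eq:between}
k_{j+1}r_{k_{j+1}}^2-\epsilon\le kr_k^2\le k_jr_{k_j}^2+\epsilon .
\end{equation}
As $\epsilon$ is arbitrary, $\sqrt k\,r_k\to\rho_l$.

\subsection{Case 2: all limit directions are orthogonal to $V$}
Define $k_j$ as above. Now Lemma~\ref{lem:scale} gives $r_{k_{j+1}}/r_{k_j}\to0$, so the quotient in \eqref{eq:stolz} tends to $+\infty$. Hence $k_jr_{k_j}^2\to0$, and \eqref{eq:between} gives $\rho=0$.

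Suppose that \ref{A4} holds, and let $\xi\in\bigcap_i\Tan_{C_i}(0)$. The numbers $\ip{\nu_i}{\xi}\le0$ have sum zero, so they vanish. For small $w\in V_i^\perp$ we get $\ip w\xi=\ip{\nu_i+w}{\xi}\le0$. Thus $\xi\in V_i$ for each $i$, that is, $\xi\in V$.

Consequently, no limit direction lies in all the tangent cones, and $\liminf_kG(u_k)/r_k^2>0$. Lemma~\ref{lem:sweep} with $z=0$ gives $r_{k+1}^2\le r_k^2-cG(u_k)$, so the convergence is linear. The two cases together prove the existence of $\rho$ and items \ref{M1} and \ref{M2}.

\subsection{The radii that are attained}
Let $V_0=\{0\}$ and $J\ge1$. Then $\Omega=\R^n$ by Remark~\ref{rem:single}.

By Lemma~\ref{lem:trap} and Case 1, for each $\eta\in(0,1/2]$ all points of the open set
\[
\{x:0<\|x\|<r_0(\eta),\ \theta_1(x)>\eta\}
\]
give $\rho_1$. Letting $\eta\to0$ proves the density statement. Conversely, every sequence with $\rho=\rho_1$ enters this open set. Since $T$ is continuous, the initial points that give $\rho_1$ form an open set. It contains the small nonzero points of $U_1$.

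Now let $l\ge2$ and $\eta=1/100$. Let $\Sigma$ be a sphere about $0$ in the range of $\Pi_l$, of radius so small that Lemma~\ref{lem:trap} applies with both $l$ and $l-1$. Every iterate $x$ of a point of $\Sigma$ has $\theta_l(x)\ge0.99$. For $v=\Pi_lx$, inequality \eqref{eq:sweep} and \ref{P1} give $\|Tv-v\|^2\le G(v)=o(\|v\|^2)$. After shrinking $\Sigma$, we obtain
\[
\|Tx-x\|\le2\|x-v\|+\|Tv-v\|<\tfrac12\|x\|<\|\Pi_lx\|.
\]
So the segment from $\Pi_lx$ to $\Pi_lTx$ avoids $0$. It follows that the maps $x\mapsto\Pi_lT^kx/\|\Pi_lT^kx\|$, from $\Sigma$ to the unit sphere of the range of $\Pi_l$, are homotopic to one another. For $k=0$ the map has degree one, so all of them are onto. In particular, for each $k$ some $x\in\Sigma$ has $\theta_{l-1}(T^kx)=0$.

By Case 1, each point of $\Sigma$ gives one of $\rho_1,\dots,\rho_l$. Suppose that none gives $\rho_l$. Then each $x\in\Sigma$ has an iterate with $\theta_{l-1}>\eta$. By continuity and Lemma~\ref{lem:trap}, there are a neighborhood of $x$ and an index $k(x)$ such that $\theta_{l-1}\circ T^k>0$ on that neighborhood for all $k\ge k(x)$. By compactness, $\theta_{l-1}\circ T^k>0$ on all of $\Sigma$ for some $k$. This contradiction proves \ref{M3} and completes the proof of Theorem~\ref{thm:main}.

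\section{Examples: second-order cones and planar epigraphs}\label{sec:ex}

Let $\K=\{(x_0;\bar x)\in\R^n:\|\bar x\|\le x_0\}$ with $n\ge3$, and write $\hat x=(x_0;-\bar x)$. The projection $P_\K$ is smooth at every point with $|x_0|\ne\|\bar x\|$, by its explicit formula \cite[Theorem 2.1]{OSW}.

Let $u\ne0$ be a boundary point of $\K$. Its normal cone is generated by $-\hat u$. For small $h$, the point $u+h$ lies in $\K$ if and only if $2\ip{\hat u}{h}\ge\|\bar h\|^2-h_0^2$, with equality on the boundary. Comparing this with Lemma~\ref{lem:curv}, we find for $\nu=-\alpha\hat u$ with $\alpha>0$ that
\begin{equation}\label{eq:socq}
V_\K=\hat u^\perp,\qquad q_\K(h)=\alpha(\|\bar h\|^2-h_0^2).
\end{equation}
By the Cauchy--Schwarz inequality, the kernel of this form on $\hat u^\perp$ is $\R u$.

Below, $H$ is an affine subspace with direction space $L$, and all $\omega_i$ equal $1$.

\subsection{Example 1: an affine subspace and the second-order cone}
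Let $b$ be the projection of $(1;0)$ onto $L$, and put $\gamma=1-2\|b\|^2$. The next theorem contains \cite[Theorem 3.1]{OSW}. The interval of \cite[Theorem 3.2]{OSW} is $[\|u_*\|,\|u_*\|/\gamma]$. The new part is item (2) for $\dim H\ge2$; in the other cases the constants can be read from the proofs in \cite{OSW}.

\begin{theorem}\label{thm:soc}
Assume $H\cap\K\ne\emptyset$ and $H\cap\inte\K=\emptyset$. Let $u_0\in H\setminus\K$, $u_{k+1}=P_HP_\K(u_k)$ and $u_*=\lim_ku_k$. Then $\rho=\lim_k\sqrt k\,\|u_k-u_*\|$ exists, and the following hold.
\begin{enumerate}[label=(\arabic*)]
\item If $H\cap\K=\{0\}$, the convergence is linear.
\item If $H\cap\K=\{u_*\}$ with $u_*\ne0$, then $\rho=\|u_*\|/\gamma$, except on a set $Z$ of initial points where $\rho=\|u_*\|$. If $b=0$ or $\dim H=1$, there is no exception. Otherwise $Z$ is nonempty, lies in $\{x:\ip{b}{x-u_*}<0\}$, and meets each line parallel to $b$ in at most one point.
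\item If $H\cap\K$ is a half-line, then either $u_1=0$, or $u_*\ne0$ and $\rho=\|u_*\|$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose first that $u_*\ne0$. Separating $H$ from $\inte\K$ gives $\hat u_*\perp L$. Take $\nu=(-\hat u_*,\hat u_*)$. By \eqref{eq:socq}, conditions \ref{A1} and \ref{A2} hold, and
\[
V=L,\qquad Q=I-2bb^T,\qquad\sigma=\|u_*\|.
\]
We have $V_0=L\cap\R u_*$. In case (2) this is $\{0\}$, so $\gamma>0$. In case (3) it is $\R u_*=\Tan_S(u_*)$, so $\gamma=0$. Thus \ref{A3} holds in both cases.

The sequence does not terminate. Indeed, let $x\in H$, $p=P_\K(x)$ and $P_H(p)=u_*$. Then $0\ge\ip{x-p}{u_*-p}=\|u_*-p\|^2$. So $p=u_*$ and $x-u_*\in\Nor_\K(u_*)\cap L=\{0\}$.

All limit directions lie in $L=V$, so Theorem~\ref{thm:main} shows that $\rho$ is a radius. This gives the stated values. If $b\ne0$ and $\dim H\ge2$ in case (2), then both $1$ and $\gamma$ are eigenvalues, and $Z\ne\emptyset$ by Theorem~\ref{thm:main}\ref{M3}. The other claims on $Z$ are proved in Appendix~\ref{app:soc}.

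Now let $u_*=0$, so that $H=L$. In case (1), separation gives $y\in\inte\K\cap L^\perp$. With $\nu=(-y,y)$, the map $P_\K$ vanishes near $-y$. Hence $V=\{0\}$ and \ref{A1}--\ref{A4} hold, and the convergence is linear.

In case (3), let $d$ generate the half-line. From $\|td\|\le\|u_1-td\|$ for all $t>0$, we get $\ip{P_\K(u_0)}{d}=\ip{u_1}{d}\le0$. So $P_\K(u_0)$ is a multiple of $\hat d\in L^\perp$, and $u_1=0$.
\end{proof}

\subsection{Example 2: projecting onto one equation at a time}
Let $H\cap\K=\{u_*\}$ with $u_*\ne0$ on the boundary of $\K$. Write $H$ as an intersection of hyperplanes with linearly independent unit normals $a_i$, and apply the APM to $\K$ and these hyperplanes. Write $\hat u_*=\sum_i\lambda_ia_i$. The normals $-\hat u_*$ and $\lambda_ia_i$ satisfy \ref{A1}--\ref{A4}, with $V$ and $Q$ as in Example 1. Hence every sequence converges linearly or has
\[
\rho\in\{\sigma,\sigma/\gamma\},\qquad \sigma^2=\tfrac12\Big(\|u_*\|^2+\sum_i\lambda_i^2\Big).
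\]

\subsection{Example 3: a product of second-order cones}
Let $K$ be a product of any number of second-order cones, and let the APM for $K$ and $H$ converge to $u_*$. Suppose that there is a nonzero $y\in K\cap L^\perp\cap u_*^\perp$, unique up to scaling, and that $u_*+y\in\inte K$. Take $\nu=(-y,y)$.

Conditions \ref{A1} and \ref{A4} hold block by block. Together with the uniqueness of $y$, \ref{A4} gives \ref{A2}. The space $V$ consists of the $h\in L$ whose blocks satisfy $h^{(j)}\perp y^{(j)}$ for all $j$, and $h^{(j)}=0$ whenever $u_*^{(j)}=0$. By \eqref{eq:socq},
\[
q(h)=\sum_{j:\,u_*^{(j)}\ne0}\frac{\|y^{(j)}\|}{\|u_*^{(j)}\|}\Big(\|\bar h^{(j)}\|^2-(h_0^{(j)})^2\Big).
\]
If $q(h)=0$, then $u_*\pm\epsilon h\in K$ for small $\epsilon$, which gives \ref{A3}. So the convergence is linear, or $\rho=\|y\|/\kappa$ for a positive eigenvalue $\kappa$ of $q$ on $V$.

\subsection{Example 4: \ref{A3} and \ref{A4} cannot be omitted}
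Let $C_1$ be the epigraph of $|t|^p$ with $p>1$, and let $C_2$ be the $t$-axis. Positive iterates satisfy $t_k=t_{k+1}+p\,t_{k+1}^{2p-1}$, which gives $t_k=\Theta(k^{-1/(2p-2)})$; see \cite{BDNP16}.

For $p=4$, only \ref{A3} fails, and the rate is $k^{-1/6}$. So some positions must be excluded in Theorem~\ref{thm:ae}. For $p=3/2$, the derivative of $P_{C_1}$ at $(0,-1)$ is zero. Assumption~\ref{ass} holds with $V=\{0\}$, but \ref{A4} fails. The rate is $k^{-1}$, so $\rho=0$ without linear convergence.

\appendix

\section{Proofs of Lemmas~\ref{lem:curv}, \ref{lem:sweep} and \ref{lem:test}}\label{app:lem}

\subsection{Proof of Lemma~\ref{lem:curv}}
Let $u=0$ and $\psi(z)=\max_{a\in C}(\ip za-\frac12\|a\|^2)$. The maximum is attained at $P_C(z)$, and $\nabla\psi=P_C$. Since $\psi(\nu)=0$ and $P_C(\nu+h)=Mh+o(\|h\|)$, we have
\[
\psi(\nu+h)=\tfrac12\ip{h}{Mh}+o(\|h\|^2).
\]

For \ref{P1}, take $h=M^{-1}v$ and $a=P_C(\nu+h)=v+o(\|v\|)$. Then
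\[
-\ip\nu a=\ip ha-\tfrac12\|a\|^2-\psi(\nu+h)=\tfrac12q_C(v)+o(\|v\|^2).
\]
The subspace $V_C$ lies in $\Tan_C(0)$, so it is orthogonal to $\Nor_C(0)$.

For \ref{P2}, fix $h\in\R^n$. The inequality $\psi(\nu+r_jh)\ge\ip{\nu+r_jh}{a_j}-\frac12\|a_j\|^2$ gives
\[
\liminf_j\frac{-\ip{\nu}{a_j}}{r_j^2}\ge\ip hv-\tfrac12\|v\|^2-\tfrac12\ip h{Mh}.
\]
It remains to take the supremum over $h$.

\subsection{Proof of Lemma~\ref{lem:sweep}}
Since $x^{i-1}-p_i=w_i/\omega_i$, expanding the square gives
\[
\|x^i-z\|^2=\|x^{i-1}-z\|^2-c_i\|w_i\|^2+2\ip{w_i}{z-p_i}.
\]
As $w_i\in\Nor_{C_i}(p_i)$, we have
\[
2\ip{w_i}{z-p_i}\le2\ip{w_i}{z-P_{C_i}(z)}\le\frac{c_i}2\|w_i\|^2+\frac2{c_i}\dist(z,C_i)^2 .
\]
Summing over $i$ proves \eqref{eq:sweep}. The second claim follows from $\dist(x,C_i)\le\|x-p_i\|$ and \eqref{eq:p}.

\subsection{Proof of Lemma~\ref{lem:test}}
If $V=\{0\}$, take $z(r)=0$. Otherwise, consider the subspace
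\[
Y=\{(z-\tau c_i\nu_i)_{i=1}^m:z\in\R^n,\ \tau\in\R\}\subset(\R^n)^m,
\]
and let $\pi$ be the projection onto $Y^\perp$. A vector $w$ orthogonal to both $Y$ and $\prod_iV_i$ satisfies $w_i\in V_i^\perp$, $\sum_iw_i=0$ and $\sum_ic_i\ip{w_i}{\nu_i}=0$. By \ref{A2}, it is zero. So $\pi$ maps $\prod_iV_i$ onto $Y^\perp$. Also, $\pi(v,\dots,v)=0$.

Given $\epsilon\in(0,1)$, we can therefore choose finitely many points $v^\alpha\in\prod_iV_i$, within $\epsilon$ of $(v,\dots,v)$, such that the convex hull of the $\pi v^\alpha$ is a neighborhood of $0$ in $Y^\perp$. Put $h(a)=-\sum_i\ip{\nu_i}{a_i}$. This linear function is nonnegative on $\prod_iC_i$. By \ref{P1}, there are $a^\alpha(r)\in\prod_iC_i$ with
\[
a^\alpha(r)/r\to v^\alpha,\qquad h(a^\alpha(r))/r^2\to\tfrac12\textstyle\sum_iq_i(v_i^\alpha)=\tfrac12q(v)+O(\epsilon).
\]
For small $r$, some convex combination of the $a^\alpha(r)$ lies in $\ker\pi=Y$. Letting $\epsilon\to0$ slowly as $r\to0$, we obtain $a(r)\in Y\cap\prod_iC_i$ with
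\[
a_i(r)=rv+o(r),\qquad0\le h(a(r))\le\tfrac12r^2q(v)+o(r^2).
\]
Write $a_i(r)=z(r)-\tau c_i\nu_i$. Then $h(a(r))=2\sigma^2\tau$. Hence $\tau=O(r^2)$, $z(r)=rv+o(r)$, and
\[
G(z(r))\le2\tau^2\sum_ic_i\|\nu_i\|^2=\frac{h(a(r))^2}{\sigma^2}\le2r^4F(v)+o(r^4).
\]

\section{Proof of Proposition~\ref{prop:ae}}\label{app:ae}

We use three facts about a locally Lipschitz map between spaces of equal dimension \cite[Chapters 2 and 3]{EG}. It is differentiable almost everywhere. It sends null sets to null sets. By the area formula, the image of the set where its derivative is singular is null.

In Steps 1--4 we consider the admissible $g$ for which all $\nu_i$ are nonzero.

\emph{Step 1: parameters.} The set $\Gamma_i=\{y:\dist(y,A_i)=1\}$ is the boundary of a convex set with interior, so it is a Lipschitz hypersurface. On it, $e_i(y)=y-P_{A_i}(y)$ is a Lipschitz unit vector field. Consider the following parameters:
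\begin{itemize}
\item a point $x\in\R^n$, and nonzero vectors $\nu_i$ with $\sum_i\nu_i=0$;
\item points $y_i\in\Gamma_i$, and matrices $R_i\in O(n)$ with $R_ie_i(y_i)=\nu_i/\|\nu_i\|$.
\end{itemize}
They define isometries
\begin{equation}\label{eq:g}
g_i(z)=x-\nu_i+R_i(z-P_{A_i}(y_i)).
\end{equation}
Every $g$ under consideration arises in this way, with $x$ a minimizer and $\nu$ the associated normals. The point $y_i$ is determined by
\[
z_i:=g_i^{-1}(x)=P_{A_i}(y_i)+\|\nu_i\|\,e_i(y_i).
\]

Locally we can write $R_i=B(\nu_i/\|\nu_i\|)\,O_i\,B'(e_i(y_i))^T$. Here $B(e)$ and $B'(e)$ are smooth local choices of an orthogonal matrix with first column $e$, and $O_i\in O(n-1)$ fixes the first basis vector. Thus countably many charts with coordinates $(x,\nu,y,O)$ cover the parameters. Their dimension is
\[
n+(m-1)n+m(n-1)+m\frac{(n-1)(n-2)}2=m\frac{n(n+1)}2=\dim\mathcal G^m ,
\]
and \eqref{eq:g} is locally Lipschitz in each chart. We may therefore discard any null set of parameters. We may also discard all parameters at which \eqref{eq:g} has no invertible derivative.

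\emph{Step 2: conditions \ref{A1} and \ref{A4}.} The map $P_{C_i}$ is differentiable at $x+\nu_i$ exactly when $P_{A_i}$ is differentiable at $z_i$. This holds for $z_i$ outside a null set. The map $z_i\mapsto(y_i,\|\nu_i\|)$ is locally Lipschitz on $\R^n\setminus A_i$, so the bad pairs $(y_i,\|\nu_i\|)$ form a null set. The function $\nu\mapsto\|\nu_i\|$ has no critical point on our parameter set. Hence the bad parameters form a null set, and we obtain \ref{A1}.

If $A_i$ is semialgebraic, then so is $P_{A_i}$, and it is $C^1$ with locally constant rank on an open set of full measure. By the same argument, we may assume that $z_i$ lies in this open set. By the constant rank theorem, the fiber $x+\Nor_{C_i}(x)$ is a manifold of dimension $\dim V_i^\perp$ near $x+\nu_i$. It lies in $x+V_i^\perp$ by \ref{P1}, which gives \ref{A4} for this $i$. If instead the boundary of $A_i$ is $C^{1,1}$, then Lemma~\ref{lem:curv} gives $V_i=\nu_i^\perp$, and \ref{A4} is immediate for this $i$.

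\emph{Step 3: condition \ref{A2}.} Fix $x,\nu,y$ satisfying \ref{A1}. For almost every $\nu$, the span $D$ of the $\nu_i$ has dimension $\min(n,m-1)$. Let the $O_i$ be independent and Haar distributed. The numbers $d_i=\dim V_i^\perp$ do not depend on $O$. The space $V_i^\perp$ is distributed as the span of $\nu_i$ and $d_i-1$ independent standard Gaussian vectors in $\nu_i^\perp$.

Since $\nu_i\in D$, the images of all these Gaussian vectors in $\R^n/D$ are independent and nondegenerate. So, almost surely,
\[
\dim\sum_iV_i^\perp=\min\Big(n,\ \sum_id_i-1\Big).
\]
If this number is $n$, then $V=\{0\}$. Otherwise the map $w\mapsto\sum_iw_i$ on $\prod_iV_i^\perp$ has a one-dimensional kernel. By Fubini's theorem, \ref{A2} holds for almost every parameter.

\emph{Step 4: the equality $V_0=\{0\}$.} Suppose $0\ne v\in V_0$. Then $q_i(v)=0$ for each $i$, so the derivative of $P_{C_i}$ fixes $v$. For $z_i(t)=z_i+tR_i^Tv$, this says
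\[
P_{A_i}(z_i(t))=P_{A_i}(z_i)+tR_i^Tv+o(t).
\]
Let $y_i(t)\in\Gamma_i$ be the point on the normal ray through $z_i(t)$. Then $P_{A_i}(y_i(t))=P_{A_i}(z_i(t))$ and $e_i(y_i(t))=e_i(y_i)+o(t)$.

Along the continuous curve $(x+tv,\nu,y(t),O)$ we therefore have $R_i(t)=R_i+o(t)$, and \eqref{eq:g} gives $g(t)=g+o(t)$. But the parameter moves by at least $|t|\,\|v\|$. So \eqref{eq:g} has no invertible derivative here, and this parameter was discarded in Step 1.

\emph{Step 5: vanishing normals.} For a general admissible $g$, let $I=\{i:\nu_i\ne0\}$. Then $|I|\ge2$, and $x$ is also a minimizer for the subfamily indexed by $I$, with the same normals. There are finitely many choices of $I$. By Steps 1--4, we may assume that this subfamily satisfies the conclusion. By Remark~\ref{rem:single}, its minimizer is unique, so $x$ depends only on $(g_i)_{i\in I}$.

The boundary of a convex set is null. By Fubini's theorem, we may assume that $x$ is not on the boundary of $g_jA_j$ for any $j\notin I$. Since $\nu_j=0$, the point $x$ is then interior to $C_j$, so $V_j=\R^n$ and $q_j=0$. Adding such sets preserves \ref{A1}--\ref{A4} and does not change $V_0$.

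\section{Proof of Lemma~\ref{lem:scale}}\label{app:scale}

It suffices to show that every subsequence has a further subsequence with the stated limit. For $t\ge0$, put $x_j(t)=T^{\lfloor t/r_j^2\rfloor}x_j$ and
\[
X_j(t)=x_j(t)/r_j,\qquad W_j(t)=w(x_j(t))/r_j^2\in(\R^n)^m .
\]

\emph{Step 1: basic estimates.} Summing \eqref{eq:sweep} with $z=0$ gives
\begin{equation}\label{eq:L2}
\|X_j(t)\|\le1,\qquad\int_0^\infty E(W_j(t))\,dt\le1 .
\end{equation}
Write $[t]=r_j^2\lfloor t/r_j^2\rfloor$. Summing \eqref{eq:sweep} with the point $z(r_j)$ of Lemma~\ref{lem:test} gives, for $v\in V$ and $0\le s\le t$,
\begin{equation}\label{eq:evi}
\|X_j(t)-v\|^2\le\|X_j(s)-v\|^2-\int_{[s]}^{[t]}E(W_j)+2(t-s)F(v)+o(1).
\end{equation}
The error is uniform for bounded $t$. By passing to a finite net, it is also uniform for bounded $v$.

Define the linear function
\[
\Lambda(w)=\sum_i\ip{\nu_i}{w_1+\dots+w_{i-1}+w_i/\omega_i}.
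\]
From \eqref{eq:p} and $\sum_i\nu_i=0$, we get
\[
\Lambda(w(x))=-\sum_i\ip{\nu_i}{p_i(x)},\qquad\Lambda(\nu)=\sum_i\Big(\frac1{\omega_i}-\frac12\Big)\|\nu_i\|^2=\sigma^2 .
\]
Each term $-\ip{\nu_i}{p_i(x)}$ is nonnegative. Suppose that $X_j(t_j)\to y$ and $r_jW_j(t_j)\to0$. Then $p_i(x_j(t_j))/r_j\to y$ by \eqref{eq:p}, and \ref{P2} gives
\begin{equation}\label{eq:lower}
\liminf_j\Lambda(W_j(t_j))\ge
\begin{cases}\frac12q(y)&\text{if }y\in V,\\+\infty&\text{otherwise.}\end{cases}
\end{equation}

\emph{Step 2: compactness.} Fix $0<\epsilon<s$. By \eqref{eq:L2}, there are $s_j\in[s-\epsilon,s]$ with $E(W_j(s_j))\le1/\epsilon$. By \eqref{eq:lower}, $\dist(X_j(s_j),V)\to0$. Apply \eqref{eq:evi} from time $s_j$, with $v_j=P_VX_j(s_j)$. If $\bar F$ is the maximum of $F$ on the unit ball of $V$, we obtain
\[
\limsup_j\ \sup_{s\le t\le s+\epsilon}\|X_j(t)-v_j\|^2\le4\epsilon\bar F .
\]
So the $X_j$ are asymptotically equicontinuous on $(0,\infty)$, and their distance to $V$ tends to zero. By the Arzel\`a--Ascoli argument, a subsequence converges locally uniformly to a continuous curve $X:(0,\infty)\to V$. If $V=\{0\}$, the proof is finished. Assume from now on that $V\ne\{0\}$.

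\emph{Step 3: the weak limit of the steps.} By \eqref{eq:L2}, we may assume that $W_j$ converges weakly in $L^2(0,\infty)$ to some $W=(W^1,\dots,W^m)$, and that $r_jW_j\to0$ almost everywhere. Telescoping gives
\[
\int_{[s]}^{[t]}\sum_iW_j^i=r_j(X_j(s)-X_j(t))\to0,
\]
so $\sum_iW^i=0$ almost everywhere.

For $a\in C_i$, normality and $\|p_i(x_j(t))\|\le r_j$ give
\[
\ip{W_j^i(t)}{a}\le\ip{W_j^i(t)}{p_i(x_j(t))}\le r_j\|W_j^i(t)\| .
\]
Letting $a$ run through a countable dense subset of $C_i$, we get $W^i(t)\in\Nor_{C_i}(0)\subset V_i^\perp$ almost everywhere. By \ref{A2}, $W(t)=\lambda(t)\nu$ for a scalar function $\lambda$.

Since $\Lambda(W_j)\ge0$, Fatou's lemma and \eqref{eq:lower} give, for $0<s<t$,
\[
\sigma^2\int_s^t\lambda=\lim_j\int_s^t\Lambda(W_j)\ge\frac12\int_s^tq(X).
\]
Hence $\lambda\ge q(X)/(2\sigma^2)$ and $E(W)=\sigma^2\lambda^2\ge2F(X)$ almost everywhere. By weak lower semicontinuity, \eqref{eq:evi} passes to the limit:
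\begin{equation}\label{eq:evilim}
\|X(t)-v\|^2-\|X(s)-v\|^2\le2\int_s^t\big(F(v)-F(X)\big)\qquad(v\in V,\ 0<s<t).
\end{equation}

\emph{Step 4: identification of $X$.} In \eqref{eq:evilim}, take $v=X(s)+\epsilon h$ with $h\in V$ and $\epsilon>0$. The left side is at least $-2\epsilon\ip{X(t)-X(s)}{h}$. Divide by $2\epsilon(t-s)$, and let first $t\downarrow s$ and then $\epsilon\downarrow0$. This gives
\[
\liminf_{t\downarrow s}\frac{\ip{X(t)-X(s)}{h}}{t-s}\ge-\ip{\nabla F(X(s))}{h}.
\]
Using both $h$ and $-h$, we see that $X$ has the continuous right derivative $-\nabla F(X)$. Thus $X$ is $C^1$ and $X'=-\nabla F(X)$.

Finally, \eqref{eq:evi} with $s=0$ gives $\|X(t)-v\|^2\le\|\xi-v\|^2+2tF(v)$. So any accumulation point $y\in V$ of $X(t)$ as $t\downarrow0$ satisfies $\|y\|^2-\|\xi\|^2\le2\ip{y-\xi}{v}$ for all $v\in V$. This forces $y=P_V\xi$. Hence $X(t)=\Phi_t(P_V\xi)$.

If $\xi\in V$, then \eqref{eq:evi} with $s=0$ and $v=\xi$ gives $\|X_j(t)-\xi\|^2\le2tF(\xi)+o(1)$. So the convergence is uniform up to $t=0$.

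\section{The exceptional set in Theorem~\ref{thm:soc}}\label{app:soc}

Let $\beta=\|b\|>0$, so that $0<\gamma<1$. Let $a=\|u_*\|/\sqrt2$ be the first coordinate of $u_*$. Write a point $x\ne u_*$ of $H$ as $u_*+sb/\beta+ye$, where $e\in L$ is a unit vector orthogonal to $b$ and $y\ge0$. Then
\[
x_0=a+\beta s,\qquad P:=\|\bar x\|=\sqrt{x_0^2+y^2+\gamma s^2}>|x_0| .
\]
On $H$, the map $P_HP_\K$ is the unit gradient step for $f=\frac12\dist(\cdot,\K)^2=\frac14(P-x_0)^2$. It keeps $e$ fixed, and with $\mu=(P-x_0)/(2P)\in(0,1)$ it reads
\[
y^+=(1-\mu)y,\qquad s^+=(1-\gamma\mu)s+\beta\mu(P-x_0).
\]
This is the recursion of \cite[Section 3.2]{OSW}. By Theorem~\ref{thm:main}\ref{M1}, a sequence starting in $Z$ satisfies
\begin{equation}\label{eq:Z}
y_k=(\sqrt2a+o(1))k^{-1/2},\qquad s_k=o(k^{-1/2}).
\end{equation}
In particular, $y_k>0$ for all $k$. If some $s_k\ge0$, then $s_{k+1}>0$ and the ratio $s/y$ is nondecreasing from then on. This contradicts \eqref{eq:Z}. So the sequence stays in the convex quadrant $\{y>0,\ s<0\}$, which proves the half-space claim.

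The Jacobian $I-\nabla^2f$ of the recursion is symmetric and positive semidefinite, because $\nabla f$ is $1$-Lipschitz. In the quadrant, its off-diagonal entry is
\[
\frac{\partial y^+}{\partial s}=\frac{y(\beta y^2-\gamma as)}{2P^3}>0 .
\]
Hence all four entries are positive there.

Suppose that two points of $Z$ have the same $e$ and $y$, and $s_0<s_0'$. Then $y_k\le y_k'$ and $\Delta_k=s_k'-s_k>0$ for all $k$. Moreover,
\[
\Delta_{k+1}\ge\Delta_k\,\min(1-\partial_s^2f),
\]
where the minimum is over the segment joining the two $k$-th iterates. Near the origin, $f$ is analytic with leading term $(y^2+\gamma s^2)^2/(16a^2)$. By \eqref{eq:Z}, $\partial_s^2f=(\gamma+o(1))/(2k)$ on that segment. Therefore $\Delta_k\ge k^{-\gamma/2-o(1)}$. Since $\gamma<1$, this contradicts $\Delta_k=o(k^{-1/2})$. So each line parallel to $b$ contains at most one point of $Z$.

\end{document}
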